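\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loc}{\mathbb{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]

\title{Penalized Score Tests without Support Recovery,\\ Incoherence, or a Random Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
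The penalized score test correlates a feature with the residuals of a penalized regression. For sparse penalties, its normal reference distribution relies on support recovery, and its null hypothesis depends on the penalty. In this paper, we remove both restrictions by combining the score of each feature with those of a few other features. The weights and the standard error are estimated from the same fit. For the elastic net, and for any other even, separable, strongly convex penalty, we prove that the resulting $p$-values and confidence intervals for the regression coefficients are asymptotically exact for all but a vanishing fraction of the features. This holds uniformly over all fixed designs satisfying three eigenvalue conditions, which allow more features than observations and strong correlations between features. The coefficients need not be sparse: their magnitudes may be arbitrary bounded numbers, provided their signs are random. The key fact is that, although the selected model remains random, its randomness cancels from the weights. The result is qualitative, and gives no rate of convergence.
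\end{abstract}

\noindent\textbf{\textit{Keywords---}} debiasing, elastic net, fixed design, free probability, mixed model, $p$-value

\section{Introduction}

Consider an outcome $y\in\R^n$ and a fixed design $X=[x_1,\dots,x_d]\in\R^{n\times d}$, related by
\begin{equation}\label{model}
y=X\beta+\epsilon .
\end{equation}
We would like a $p$-value for each hypothesis $H_0:\beta_j=0$. Least squares provides one when $d<n$. When $d>n$ it does not, but we can still compute a penalized fit
\begin{equation}\label{fit}
\hat b=\argmin_{b\in\R^d}\Big\{\tfrac12|y-Xb|^2+\sum_{j=1}^d\psi(b_j)\Big\},
\end{equation}
for instance with the elastic net penalty $\psi(b)=\lambda|b|+\rho b^2/2$, and look for evidence about $\beta_j$ in its residuals.

Voorman, Shojaie and Witten (2014) did this with the \emph{penalized score test}. They fit \eqref{fit} without $x_j$, and take the statistic $T_j$ to be the inner product of $x_j$ with the residuals. Two difficulties remain. First, their normal limit for the lasso requires the selected set to be asymptotically non-random, as does the later analysis of Zhao, Witten and Shojaie (2021). Otherwise normality can fail with only two correlated features. They leave the elastic net open. Second, the hypothesis being tested depends on the penalty. Outside the fixed-$d$ setting, their only guarantee for $H_0:\beta_j=0$ is for ridge regression, in a mixed model whose coefficients are i.i.d.\ normal with a variance matched to the penalty.

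The debiased lasso does test $H_0$ (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). However, its standard theory allows only $o(\sqrt n/\log d)$ non-zero coefficients. Denser coefficients can be handled by modeling the design. One may assume that its rows are independent with sparse conditional dependence among the features (Zhu and Bradic, 2018; Xiong et al., 2026), or that they are Gaussian with a known covariance matrix (Bellec and Zhang, 2023; Celentano, Montanari and Wei, 2023). These guarantees average over the design, and so depend on the model chosen for it.

The work closest to ours weakens such models. Li and Sur (2023) debias \eqref{fit} with a data-driven scalar correction, and estimate the variance, for right-rotationally invariant designs. Dudeja, Sen and Lu (2022) obtain the limiting distribution of $\hat b$ for designs that are deterministic up to random column signs. Like us, they assume strong convexity. They also require every power of $X^TX$ to be entrywise within $d^{-1/2+o(1)}$ of a multiple of the identity. Wang, Zhong and Fan (2022) and Gorini et al.\ (2026) prove related universality results for iterative algorithms on delocalized matrices. All of these assumptions exclude a design in which each feature has correlation $1/2$ with its neighbor, as in the simulations of Voorman et al.

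In this paper, we propose the \emph{local penalized score test}. We show that it is asymptotically exact for $H_0$ with no model for the design, no incoherence, and no sparsity. We keep from the mixed model only the assumption that the signs of the coefficients are random. The scalar correction of earlier work becomes a sparse matrix, which we show can be learned from a single fit.

Section~\ref{sec:method} describes the test. Section~\ref{sec:theory} gives its reference distribution, with consequences for multiple testing and for the choice of penalty. Section~\ref{sec:ridge} relates it to the ridge-penalized score test, and Section~\ref{sec:disc} discusses limitations. Proofs are in the Appendix.

\section{The local penalized score test}\label{sec:method}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We scale the features so that $|x_j|=1$, and put $\Sigma=X^TX$. Thus our $\beta$ and $\lambda$ are $\sqrt n$ times those of Voorman et al. The entrywise product of matrices is $A\circ B$, and squares of vectors are taken entrywise. The matrix $[A]_\theta$ has the soft-thresholded entries $\mathrm{sign}(A_{jk})(|A_{jk}|-\theta)_+$.

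The penalty $\psi:\R\to\R$ is even, and $\psi(b)-\rho b^2/2$ is convex for some $\rho>0$. Then $\phi=(\partial\psi)^{-1}$ is odd, non-decreasing and $1/\rho$-Lipschitz. Define
\begin{equation}\label{sDQ}
s=X^T(y-X\hat b),\qquad D=\diag\{\phi'(s_j)\},\qquad Q=X^T(I+XDX^T)^{-1}X,
\end{equation}
with $\phi'=0$ where the derivative does not exist. The stationary conditions of \eqref{fit} say that $\hat b_j=\phi(s_j)$. When $\hat b_j=0$, the score $s_j$ is exactly the statistic $T_j$. For the elastic net, $D_{jj}=1\{\hat b_j\ne0\}/\rho$. So $Q$ is proportional to the information matrix of a mixed model in which the selected features have random effects.

The test uses two thresholds $\theta,\eta>0$ and a radius $m$. It also uses the error variance $\sigma^2$, and the constants $K$ and $c=\kappa/(1+K/\rho)$, where $K$ and $\kappa$ are the eigenvalue bounds of Section~\ref{sec:theory}. It has four steps.
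\begin{enumerate}
\item Let $\hat Q_0$ be $[Q]_\theta$ with its eigenvalues clipped to $[c,K]$. Put
\[
\hat\Theta=\hat Q_0^{-1}-D,\qquad \hat\Gamma=\hat Q_0^{-1}(Q-\hat Q_0)\hat Q_0^{-1},\qquad \hat G=\hat Q_0^{-1}(I-QD).
\]
\item Estimate the coefficients by
\begin{equation}\label{ahat}
\hat a=\hat b+[\hat\Theta]_\eta\, s .
\end{equation}
\item Put $\hat\mu=(\Sigma\circ\Sigma)^{-1}\{(X^Ty)^2-\sigma^2{\bf 1}\}$ and $U=\hat a^2-\hat\mu$. Let $\hat v$ be the Euclidean projection of $U$ onto the convex set
\begin{equation}\label{class}
\Big\{\diag\big(\sigma^2\hat G\Sigma\hat G^T+\hat\Gamma V\hat\Gamma\big):\ V=V^T,\ \max_k\sum_l|V_{kl}|\le m\Big\}.
\end{equation}
Set $\hat\tau_j^2=\max(\hat v_j,\sigma^2)$.
\item Report the $p$-value $p_j=2\Phi(-|\hat a_j|/\hat\tau_j)$ and the interval $\hat a_j\pm\Phi^{-1}(1-\alpha/2)\hat\tau_j$, where $\Phi$ is the standard normal distribution function.
\end{enumerate}
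Each row of $[\hat\Theta]_\eta$ has $O(\eta^{-2})$ non-zero entries, whatever the value of $d$. This is the sense in which the test is local.

\subsection{Why should the statistic be normal?}

The following argument is only motivation. For a fixed matrix $\Theta$, the derivative of $\hat b+\Theta s-\beta$ with respect to $\beta$ is $(D+\Theta)Q-I$. When $d>n$ this cannot vanish, because $Q$ is singular. However, suppose that $D+\Theta=Q_0^{-1}$, where $Q_0$ holds the large entries of $Q$. The derivative is then $Q_0^{-1}(Q-Q_0)$, whose entries are small. No single coefficient has much influence on the error, and we may hope for a central limit theorem.

The obstacle is that $\Theta$ was treated as fixed. Both $D$ and $Q_0$ depend on the selected set, which does not settle down. We prove that this randomness cancels: \emph{the difference $Q_0^{-1}-D$ is asymptotically non-random}. With $Q_0$ diagonal, this is the matching condition in the adaptive TAP approximation of Opper and Winther (2001).

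In Step 3, $\hat\mu_j$ is unbiased for $\E\beta_j^2$, by the moment method of Rao (1970). Hence $U_j$ is a nearly unbiased, but noisy, estimate of $\var(\hat a_j-\beta_j)$. We prove that the set \eqref{class} nearly contains the vector of variances, and is too small to fit the noise.

\section{The reference distribution}\label{sec:theory}

In this section we state Theorem~\ref{thm:main}. We begin with two conditions on the model \eqref{model}.
\begin{itemize}
\item[({\bf A1})] $\epsilon\sim N_n(0,\sigma^2I)$ is independent of $\beta$, and $\sigma>0$ is known.
\item[({\bf A2})] The $\beta_j$ are independent. Each is the sum of a symmetric variable with values in $[-M,M]$ and an independent centered normal variable with variance at most $M^2$. Either term may be zero.
\end{itemize}
The $d$ distributions in ({\bf A2}) are unknown and may all differ. For example, $\beta_j$ may be a random sign times a fixed magnitude. The magnitudes, and in particular the set of null features, may then be chosen adversarially after seeing $X$. The usual mixed model is also included.

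We require three conditions on the design.
\begin{itemize}
\item[({\bf A3})] $\|\Sigma\|\le K$.
\item[({\bf A4})] Every principal submatrix of $\Sigma$ of order at most $q_d$ has smallest eigenvalue at least $\kappa>0$, where $q_d\to\infty$ arbitrarily slowly.
\item[({\bf A5})] $\Sigma\circ\Sigma\succeq\kappa I$.
\end{itemize}
Condition ({\bf A3}) implies $d\le Kn$. Condition ({\bf A4}) says that no handful of features is nearly collinear, and ({\bf A5}) makes the variances $\E\beta_j^2$ identifiable. None of them requires correlations to be small. For an explicit example with $d=2n$, let $\Sigma=\Sigma_1\otimes\Sigma_0$, where $\Sigma_0$ is any fixed non-singular correlation matrix and $\Sigma_1$ is the Gram matrix of a Paley equiangular tight frame.

Let $I_1,\dots,I_d$ be non-random intervals, each of which may be empty, a point, or the whole line. For a constant $C_0$, we measure the failure of the normal approximation by
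\[
\err(\hat a,\hat\tau)=\sup_{x\in\R}\bigg|\frac1d\sum_{j=1}^d1\{\beta_j\in I_j\}\Big[1\Big\{\frac{\hat a_j-\beta_j}{\hat\tau_j}\le x\Big\}-\Phi(x)\Big]\bigg|+\frac1d\,\#\{j:\hat\tau_j>C_0\}.
\]
The last term ensures that the intervals are within a constant factor of the length obtained on an orthogonal design. A \emph{problem} consists of a design, a distribution for $\beta$, and intervals $I_j$, such that ({\bf A1})--({\bf A5}) hold.

\begin{theorem}\label{thm:main}
Fix $\psi,\sigma,M,K,\kappa$ and the sequence $q_d$. There are a constant $C_0$ and a randomized rule for choosing $(\theta,\eta,m)$ from $(X,y)$ such that
\[
\sup\ \E\,\err(\hat a,\hat\tau)\rightarrow0\quad\text{as }d\to\infty,
\]
where the supremum is over all problems with $d$ features.
\end{theorem}

The rule does not depend on the $I_j$, so we may set $I_j=\emptyset$ for any features we like. Treating separately the features with positive and negative discrepancy, we get, for each $x$,
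\[
\frac1d\sum_{j=1}^d\Big|\Pr\Big(\beta_j\in I_j,\ \frac{\hat a_j-\beta_j}{\hat\tau_j}\le x\Big)-\Pr(\beta_j\in I_j)\Phi(x)\Big|\rightarrow0 .
\]
Thus the level is correct for all but $o(d)$ individual features. It is not an average of conservative and anti-conservative tests.

Theorem~\ref{thm:main} rests on the next proposition, which identifies what the procedure estimates and the order in which its constants should be tuned. From now on $m$, $1/\eta$ and $1/\theta$ are positive integers.

\begin{proposition}\label{prop:limit}
Every sequence of problems with $d\to\infty$ has a subsequence along which the following holds. There are non-random matrices $\Theta$ and non-random numbers $\tau_j\in[\sigma,C_0-1]$ such that $a=\hat b+\Theta s$ satisfies $\E(a_j-\beta_j)^2\le\tau_j^2$ and $\E\,\err(a,\tau)\to0$, and
\begin{equation}\label{iterated}
\lim_{m\to\infty}\ \limsup_{\eta\to0}\ \limsup_{\theta\to0}\ \lim_{d\to\infty}\ \frac1d\,\E\big(|\hat a-a|^2+|\hat\tau-\tau|^2\big)=0 .
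\end{equation}
\end{proposition}

\subsection{Multiple testing and the choice of penalty}

Take $I_j=\{0\}$ in Theorem~\ref{thm:main}, and let $d_0$ be the number of null features. Then
\[
\sup_{0\le\alpha\le1}\big|\#\{j:\beta_j=0,\ p_j\le\alpha\}-\alpha d_0\big|=o_p(d).
\]
If the Benjamini--Hochberg procedure at level $\alpha$ makes $r$ rejections, its threshold is $\alpha r/d$. It therefore makes at most $\alpha r+o_p(d)$ false rejections. Whenever it rejects a non-vanishing fraction of the features, its false discovery proportion is at most $\alpha+o_p(1)$.

These statements hold simultaneously for any fixed finite set of penalties. So $(\lambda,\rho)$ may be selected from a finite grid by any data-dependent rule, such as minimizing $\sum_j\hat\tau_j^2$. The choice affects power, but it changes neither the hypothesis nor the asymptotic level.

\subsection{Identifiability}

Some assumption on $\beta$ is needed when $d>n$, since adding a null vector of $X$ to $\beta$ leaves the distribution of $y$ unchanged. Some condition like ({\bf A5}) is needed too. Let $X=[I_n,H]$, where $H$ is an orthogonal Hadamard matrix. This design satisfies ({\bf A3}) and ({\bf A4}). Give one block i.i.d.\ $N(0,M^2)$ coefficients, and the other block zero coefficients. Whichever block is null, $y\sim N_n(0,(M^2+\sigma^2)I)$. Hence no test has power exceeding its level here, however large $M$ is.

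\section{Relation to the ridge-penalized score test}\label{sec:ridge}

Let $\psi(b)=\rho b^2/2$, so that $D=I/\rho$. Let $Z$ hold the features other than $x_j$, and put $J=(I+ZZ^T/\rho)^{-1}$ and $\Lambda_j=x_j^TJx_j$. The ridge-penalized score statistic is $T_j=x_j^TJy$. The Sherman--Morrison formula gives
\[
Q_{jj}=\frac{\Lambda_j}{1+\Lambda_j/\rho},\qquad s_j=\frac{T_j}{1+\Lambda_j/\rho}.
\]
If we take $\eta=0$ and let $\hat Q_0$ be the diagonal of $Q$, then $\hat a_j=T_j/\Lambda_j$. At the other extreme, if $\Sigma$ is invertible and $\hat Q_0=Q$, then $\hat\Theta=\Sigma^{-1}$ and $\hat a$ is the least squares estimate, for any penalty. The local test lies between these two.

When $\beta_j=0$,
\[
\var(T_j)=\sigma^2x_j^TJ^2x_j+\sum_{k\ne j}(x_j^TJx_k)^2\,\E\beta_k^2 .
\]
The fixed-effects variance formula of Voorman et al.\ is the first term. Their mixed-model formula is the case $\E\beta_k^2=\sigma^2/\rho$. The two terms in \eqref{class} are the counterparts of the two terms above, and Step 3 estimates the second from the data. For ridge regression the statistic is linear in $y$, and normality is a matter of the Lindeberg condition. The substance of Theorem~\ref{thm:main} is that it also holds for nonlinear fits, in which selection remains random.

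\section{Discussion}\label{sec:disc}

We have shown that one penalized fit can be turned into asymptotically exact inference for the regression coefficients, on a fixed design with strongly correlated features and $d>n$. The proof splits matrices into a sparse part and a part with small entries. The first part is inverted, as in least squares. The second contributes normal noise, whose variance can be estimated.

The result has several limitations. The proof uses compactness, so it gives no rate, and the tuning rule in Theorem~\ref{thm:main} is shown to exist but is not explicit. We have not studied the test numerically. The guarantee allows $o(d)$ exceptional features, so it covers neither a single prespecified feature nor Bonferroni-sized tail probabilities. The lasso itself is not covered, although $\rho$ may be an arbitrarily small constant. Finally, the errors are normal with known variance, and the effects are of the order of their standard errors. A version with explicit tuning and finite-sample bounds remains open.

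\appendix
\section{Appendix: Technical Proofs}

Lemma~\ref{lem:basic} collects properties of the fit. Lemmas~\ref{lem:words} and \ref{lem:rules} describe products of fixed and random matrices, and Lemma~\ref{lem:theta} uses them to show that $Q_0^{-1}-D$ is non-random. Lemmas~\ref{lem:normal} and \ref{lem:est} give normality and consistency. We then prove Proposition~\ref{prop:limit} and Theorem~\ref{thm:main}. Unless stated otherwise, $C$ depends only on $\psi,\sigma,M,K,\kappa$.

All statistics are functions of $\Sigma$ and $z=X^Ty$. We may therefore write
\[
z=\Sigma\beta+\sigma\Sigma^{1/2}g,\qquad \beta_j=f_j(u_j),\qquad \omega=(g,u)\sim N_{2d}(0,I),
\]
where each $f_j$ is odd and non-decreasing. Monotone functions with bounded fourth moments form a relatively compact set in Gaussian $L^2$, by Helly's theorem. So for each $\delta>0$ there are odd functions $f_j^\delta$ with $\E(f_j^\delta-f_j)^2(u_j)\le\delta^2$, whose first two derivatives are bounded uniformly in $j$ and $d$. Replacing $f_j$ by $f_j^\delta$ gives the \emph{smoothed problem}, whose quantities carry a superscript $\delta$.

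\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] We have $\Sigma/(1+K/\rho)\preceq Q\preceq\Sigma$. The vector $s$ is an odd $C$-Lipschitz function of $z$, and its derivative is almost surely $(I+\Sigma D)^{-1}=I-QD$.
\item[(b)] Each $s_j$ has a density bounded by $C$.
\item[(c)] For every Lipschitz function $h$, $\var h(z)\le C\,\E|\nabla h(z)|^2$.
\end{itemize}
Parts (a) and (b) hold for any distribution of $\beta$.
\end{lemma}

\begin{proof}
The bounds on $Q$ follow from $0\preceq D\preceq I/\rho$. The stationary conditions read $s+\Sigma\phi(s)=z$. Two solutions therefore satisfy $s-s'=(I-\tilde Q\tilde D)(z-z')$, where $\tilde D$ holds secant slopes of $\phi$ and $\tilde Q$ is built from $\tilde D$ as in \eqref{sDQ}. This gives the Lipschitz bound. As $\epsilon$ moves in the direction $x_j$, the score $s_j$ increases with slope $\tilde Q_{jj}\ge(1+K/\rho)^{-1}$. Since $x_j^T\epsilon\sim N(0,\sigma^2)$, this proves (b). Hence $\phi$ is almost surely differentiable at every $s_j$, which completes (a).

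For (c), it suffices to prove the inequality for $y$. First suppose that $|\beta_k|\le M$ for all $k$. Let $\bar h(\beta)=\E[h(y)\mid\beta]$. For fixed $|t_k|\le2M$,
\[
\bar h(\beta+t_ke_k)-\bar h(\beta)=\cov(h(y),\ell_k\mid\beta),\qquad \ell_k=\exp\{(t_kx_k^T\epsilon-t_k^2/2)/\sigma^2\}.
\]
The covariance matrix of the $\ell_k$ has entries $\exp(t_kt_l\Sigma_{kl}/\sigma^2)-1$. Every entrywise power of $\Sigma$ has norm at most $K$, by the Schur product theorem. Expanding the exponential, the covariance matrix has norm at most $Ke^{4M^2/\sigma^2}$. Bessel's inequality gives
\[
\sum_k\{\bar h(\beta+t_ke_k)-\bar h(\beta)\}^2\le Ke^{4M^2/\sigma^2}\var(h(y)\mid\beta).
\]
The Efron--Stein inequality and the Gaussian Poincar\'e inequality now yield $\var h(y)\le C\,\E\var(h(y)\mid\beta)\le C\,\E|\nabla h(y)|^2$. The normal terms in ({\bf A2}) add to $y$ an independent normal vector with covariance at most $KM^2I$. Poincar\'e constants add under convolution, so (c) follows.
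\end{proof}

A Poincar\'e inequality implies exponential tails for Lipschitz functions (Ledoux, 2001, Section 3.1). Thus an odd $C$-Lipschitz vector function of $z$ has mean zero, a covariance matrix of bounded norm, and coordinates with bounded moments of each order.

\paragraph{Limits of matrices.}
Fix a sequence of problems with $d\to\infty$. Until the end of the proof of Proposition~\ref{prop:limit}, $\lim$ denotes the limit along a fixed free ultrafilter, which exists for every bounded sequence. Let $\omega'$ be an independent copy of $\omega$. Let $\cM$ consist of the sequences of $d\times d$ matrices that are functions of $(\omega,\omega')$ and whose operator norms are bounded by a constant. Define
\[
\langle A,B\rangle=\lim d^{-1}\E\operatorname{tr}(AB^T),\qquad \|A\|_2^2=\langle A,A\rangle,
\]
and identify $A$ with $B$ when $\|A-B\|_2=0$. For random vectors, similarly, $\|v\|_2^2=\lim d^{-1}\E|v|^2$.

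After complexification, $\cM$ is a tracial ultraproduct of finite von Neumann algebras. We use the following standard facts (see Brown and Ozawa, 2008, Lemma 1.5.11 and Appendix A). Take a unital subalgebra that is closed under transposition. Its $\|\cdot\|_2$-closure in $\cM$ is a von Neumann subalgebra, and so is closed under products and inverses. The orthogonal projection onto it, taken in the Hilbert space completion, maps $\cM$ into this subalgebra. The projection preserves order and transposes, does not increase operator norms, and commutes with left and right multiplication by elements of the subalgebra.

Let $\cA$ be the subalgebra of non-random matrices. The projection onto it is $\E$. Call an element of $\cM$ \emph{elementary} if it has the following two properties, with constants not depending on $d$:
\begin{itemize}
\item it is supported on a non-random pattern with boundedly many entries in each row and column;
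\item it is a Lipschitz function of $(\omega,\omega')$, for the Frobenius norm.
\end{itemize}
The elementary matrices form an algebra. Let $\cL$ be its closure, and let $\Loc$ be the projection onto $\cL$. Since $\E$ preserves elementary matrices, $\E$ and $\Loc$ commute. Their product projects onto $\cB=\cA\cap\cL$, the closure of the non-random elementary matrices.

Define the seminorm $\nu(A)^2=\lim d^{-1}\E\sum_j\max_kA_{jk}^2$, and call $A$ \emph{diffuse} if $\nu(A)=0$. Equivalently, $\lim d^{-1}\E\sum_{j,k}A_{jk}^4=0$. Since $\nu(A)\le\|A\|_2$, the diffuse matrices form a closed subspace of $\cM$. It is orthogonal to $\cL$, and is preserved by transposition and by multiplication by $\cL$. These facts are immediate for elementary matrices and extend by continuity.

Put $\cA^\circ=\{A\in\cA:\Loc A=0\}$ and $\cL^\circ=\{L\in\cL:\E L=0\}$. Both are preserved by multiplication by $\cB$. Every $A\in\cA^\circ$ is diffuse. Indeed, its entries exceeding any fixed threshold in magnitude form an elementary matrix, to which $A$ is orthogonal. A \emph{word} is a product of one or more factors taken alternately from $\cA^\circ$ and $\cL^\circ$.

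The next lemma implies that $\cA$ and $\cL$ are free with amalgamation over $\cB$. Related results are known for Fourier matrices (Tulino et al., 2010) and for permutation-invariant matrices (Au et al., 2021).

\begin{lemma}\label{lem:words}
Every word that contains a factor from $\cA^\circ$ is diffuse.
\end{lemma}

\begin{proof}
Factors from $\cL^\circ$ at either end may be removed. So consider $P=A_0L_1A_1\cdots L_pA_p$, and use induction on $p$. The case $p=0$ was shown above. Approximating the $L_i$ one at a time, we may take them to be elementary with mean exactly zero. In this proof $C$ may depend on the factors.

Let $P_i=A_0L_1\cdots A_i$ and $\gamma_j=\max_{i<p}\max_k|(P_i)_{jk}|$. By induction, $\lim d^{-1}\sum_j\E\gamma_j^2=0$. If $B$ is supported on the pattern of $L_i$, then $|v^TB|^2\le C\sum_{k,l}v_k^2B_{kl}^2$. Differentiate $P$ by the product rule, and apply this bound with $v$ the $j$th row of $P_{i-1}$ and $B$ a directional derivative of $L_i$. We find that the Jacobian of the $j$th row of $P$ has operator norm at most $C\gamma_j$. Summing instead over an orthonormal basis of directions, its Frobenius norm is at most $C$. The $L^4$ Gaussian Poincar\'e inequality gives
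\[
\sum_k\E(P_{jk}-\E P_{jk})^4\le C\sum_k\E|\nabla P_{jk}|^4\le C\,\E\gamma_j^2 .
\]
So $P-\E P$ is diffuse.

Next write $P=A_0L_1P'$, and define $\gamma_l'$ from $P'$ as above, with $\gamma_l'=0$ if $p=1$. For a fixed unit vector $v$, the Jacobian bound gives $\var\{(P'v)_l\}\le C\,\E\gamma_l'^2$. Since $L_1$ has mean zero,
\[
(\E[L_1P']v)_k=\sum_l\cov\{(L_1)_{kl},(P'v)_l\}.
\]
Taking the supremum over $v$, row $k$ of $\E[L_1P']$ has squared length at most $C\sum_l\E\gamma_l'^2$, where $l$ runs over row $k$ of the pattern. Summing over $k$ and using the induction hypothesis, $\|\E[L_1P']\|_2=0$. Hence $\E P=0$.
\end{proof}

Let $\cH$ be the closed span, in the Hilbert space completion, of the words that begin in $\cA^\circ$. Let $\cK$ be that of the words that begin in $\cL^\circ$. In sums such as $\cB+\cH$, the symbol $\cB$ denotes its completion.

\begin{lemma}\label{lem:rules}
\begin{itemize}
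\item[(a)] The spaces $\cB,\cH,\cK$ are mutually orthogonal. Also $\Loc\cH=0$ and $\E\cK=0$.
\item[(b)] $\cH\cL\subset\cH$, \ $(\cB+\cH)\cA\subset\cB+\cH$, \ $\cL^\circ(\cB+\cH)\subset\cK$, \ and \ $\cA^\circ(\cB+\cK)\subset\cH$.
\item[(c)] Let $P,P'\in\cM$. If both lie in $\cB+\cH$, then $\Loc(PP'^T)\in\cB$. If both lie in $\cB+\cK$, then $\E(PP'^T)\in\cB$.
\item[(d)] If $P$ lies in the von Neumann algebra generated by $\cA$ and $\cL$, then $P-\Loc P$ is diffuse.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:words}, every word is orthogonal to $\cB$. If the words $P,P'$ begin with factors of different types, then $P'^TP$ is a word, so $\langle P,P'\rangle=\langle P'^TP,I\rangle=0$. As $\cL\subset\cB+\cK$ and $\cA\subset\cB+\cH$, this proves (a).

The last two inclusions in (b) are immediate. For the first two, merge the new factor with the last factor of the word if they come from the same algebra. Split the result into its $\cB$ part and its centered part, and absorb the $\cB$ part into the preceding factor. The type of the first factor is unchanged, except that a one-factor word in $\cA^\circ$ times an element of $\cA$ also produces a term in $\cB$.

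For (c), if $L\in\cL^\circ$ then $\langle PP'^T,L\rangle=\langle P,LP'\rangle=0$ by (a) and (b). The second claim follows in the same way with $\cA^\circ$. Finally, a polynomial in elements of $\cA$ and $\cL$ is an element of $\cB$ plus a sum of words. So (d) holds for polynomials by Lemma~\ref{lem:words}, and in general by continuity.
\end{proof}

We now return to the fit. By Lemma~\ref{lem:basic}(b) and the moment bounds, $\phi'(s)$ and $\phi'(s^\delta)$ can be approximated arbitrarily well in $\|\cdot\|_2$ by $h(s)$ and $h(s^\delta)$, uniformly in $\delta\le1$, with $h$ bounded and Lipschitz. The matrix $\diag h(s^\delta)$ is elementary, and $\|s^\delta-s\|_2\le C\delta$. Therefore
\begin{equation}\label{Dlocal}
D,D^\delta\in\cL,\qquad\|D^\delta-D\|_2\to0\quad\text{as }\delta\to0 .
\end{equation}
By ({\bf A4}), $\langle\Sigma B,B\rangle\ge\kappa\|B\|_2^2$ for every elementary $B$. Hence $\Loc\Sigma\succeq\kappa I$, and $Q_0=\Loc Q$ satisfies $cI\preceq Q_0\preceq KI$. Define
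\[
\Theta=Q_0^{-1}-D,\quad W=Q_0^{-1}Q-I,\quad \Gamma=WQ_0^{-1},\quad G=Q_0^{-1}(I-QD),\quad \Delta=Q_0-\bar Q_0,
\]
where a bar denotes expectation. The matrix $\Gamma$ is symmetric, and direct calculation gives
\begin{equation}\label{Gid}
G=\Theta-WD=(I+W)\Theta-\Gamma,\qquad G\Sigma=I+W .
\end{equation}
The next lemma is a form of the subordination property in free probability (Biane, 1998; Voiculescu, 2000). We prove it directly. It applies to the smoothed problem as well.

\begin{lemma}\label{lem:theta}
We have $\Theta\in\cB$ and $W,\Gamma\in\cH$. Moreover,
\begin{equation}\label{ladder}
\bar W=\bar\Gamma\bar Q_0,\qquad \Gamma=\bar\Gamma+\bar\Gamma\Delta\Gamma,\qquad G=\bar G+\bar\Gamma\Delta G .
\end{equation}
For each symmetric $V\in\cB$ there is a symmetric $V'\in\cB$ with $\Loc(\bar\Gamma V\bar\Gamma)=\Loc(\Gamma V'\Gamma)$.
\end{lemma}

\begin{proof}
Adding a small multiple of $I$ to $\Sigma$, with $D$ held fixed, changes all of these matrices by a small amount in operator norm. So, for the claims up to \eqref{ladder}, we may assume that $S=\Sigma^{-1}\in\cA$ exists. Then $Q=(S+D)^{-1}$.

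The symmetric form $\langle P(S+D),P'\rangle$ is bounded and coercive on $\cH$. Hence there is $W_*\in\cH$ such that $\Theta_*=S+W_*(S+D)$ is orthogonal to $\cH$. By Lemma~\ref{lem:rules}(b), $\Theta_*\in\cB+\cH$, so $\Theta_*$ lies in the completion of $\cB$. Adding $D$ and multiplying by $Q$ gives $I+W_*=(\Theta_*+D)Q$. Applying $\Loc$ gives $I=(\Theta_*+D)Q_0$. Thus $\Theta_*=\Theta$ and $W_*=W$. Lemma~\ref{lem:rules}(b) then gives $\Gamma\in\cH$.

Since $\Delta\Gamma\in\cK$, we have $\E(\Delta\Gamma)=0$. Transposing, $\bar W=\E(\Gamma Q_0)=\bar\Gamma\bar Q_0$. Put $Y=S-\Theta\in\cA$. The identity $(I+W)(Y+Q_0^{-1})=Q_0^{-1}$ says that $\Gamma=-(I+W)Y$. Taking expectations and transposes, respectively,
\[
\bar\Gamma=-(I+\bar\Gamma\bar Q_0)Y,\qquad \Gamma=-Y(I+Q_0\Gamma).
\]
Hence $\bar\Gamma(I+Q_0\Gamma)=(I+\bar\Gamma\bar Q_0)\Gamma$, which is the second identity in \eqref{ladder}. Multiplying it by $Q_0$ gives $W-\bar W=\bar\Gamma\Delta(I+W)$. The third identity now follows from \eqref{Gid}.

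For the last claim, consider the maps
\[
\mathsf T(V)=\Loc(\Gamma V\Gamma),\qquad \bar{\mathsf T}(V)=\Loc(\bar\Gamma V\bar\Gamma),\qquad \mathsf S(V)=\E(\Delta V\Delta).
\]
By Lemma~\ref{lem:rules}(c), they send $\cB$ to $\cB$. They preserve symmetry and are self-adjoint for $\langle\cdot,\cdot\rangle$. The same lemma shows that $\E(\Delta\Gamma V\Gamma\Delta)$ lies in $\cB$, so it equals its image under $\Loc$, which is $\mathsf S\mathsf T(V)$. Substituting \eqref{ladder} into $\mathsf T(V)=\Loc\E(\Gamma V\Gamma)$ gives $\mathsf T=\bar{\mathsf T}+\bar{\mathsf T}\mathsf S\mathsf T$. Taking adjoints, $\bar{\mathsf T}=\mathsf T-\mathsf T\mathsf S\bar{\mathsf T}$. So we may take $V'=V-\mathsf S\bar{\mathsf T}(V)$.
\end{proof}

Choose non-random symmetric representatives of $\Theta$ and $\bar Q_0$ with norms at most $C$. Put
\[
a=\hat b+\Theta s,\qquad \zeta=a-\beta,\qquad v_j=\var(\zeta_j).
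\]
As $a$ is an odd Lipschitz function of $z$, the vector $\zeta$ has mean zero, $\|\cov(\zeta)\|\le C$, and the $\zeta_j$ have bounded moments. The normal approximation below follows the Gaussian interpolation form of Stein's method (Chatterjee, 2009).

\begin{lemma}\label{lem:normal}
\begin{itemize}
\item[(a)] For uniformly bounded and uniformly Lipschitz functions $h_j,k_j$, and $\xi\sim N(0,1)$,
\[
\lim\frac1d\sum_j\big|\E[h_j(u_j)k_j(\zeta_j)]-\E h_j(u_j)\,\E k_j(\sqrt{v_j}\,\xi)\big|=0 .
\]
\item[(b)] For some symmetric $V\in\cB$, $\|v-\diag(\sigma^2G\Sigma G^T+\Gamma V\Gamma)\|_2=0$. Also $\|(\sigma^2-v)_+\|_2=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $w=s-\bar Q_0\zeta$. Along with (a), we first prove that
\begin{equation}\label{covw}
\cov(w,g)=0,\qquad\cov(w)\in\cB .
\end{equation}

\emph{The smoothed problem.} We omit the superscript $\delta$. Here $\zeta$ and $w$ are odd Lipschitz functions of $\omega$, and $F=\diag\{f_j'(u_j)\}$ is elementary. By Lemma~\ref{lem:basic}(a) and \eqref{Gid}, their Jacobians are, as elements of $\cM$,
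\[
\partial_g\zeta=\sigma G\Sigma^{1/2},\quad \partial_u\zeta=WF,\qquad
\partial_gw=\sigma\Delta G\Sigma^{1/2},\quad \partial_uw=\Delta WF+Q_0F .
\]
By Lemmas~\ref{lem:rules}(b) and \ref{lem:theta}, these lie in $\cB+\cH$, $\cH$, $\cK$ and $\cB+\cK$, respectively. The same is true when they are evaluated at $\omega_t=t\omega+\sqrt{1-t^2}\,\omega'$, because a rotation of $(\omega,\omega')$ fixes $\cA$ and preserves $\cL$. Here $t\in[0,1]$ may depend on $d$, so the conclusions drawn below are uniform in $t$. We use the Gaussian covariance identity
\begin{equation}\label{covid}
\cov\{h(\omega),k(\omega)\}=\int_0^1\E\big[\nabla h(\omega_t)^T\nabla k(\omega)\big]\,dt .
\end{equation}
With Lemma~\ref{lem:rules}(a) and (c), it shows that $\cov(w,g)=0$ and that $\cov(w)$ is orthogonal to $\cA^\circ$. This is \eqref{covw}.

Let $\Xi(t)$ have entries $\nabla\zeta_j(\omega_t)^T\nabla\zeta_k(\omega)$. By Lemma~\ref{lem:rules}(c) and (d), $\Xi(t)$ is a non-random matrix plus a diffuse one. So $\lim\sup_t d^{-1}\sum_j\var\Xi_{jj}(t)=0$, and \eqref{covid} gives $\int_0^1\E\Xi_{jj}(t)\,dt=v_j$. Also $\partial_u\zeta(\omega_t)$ is diffuse, so its diagonal is negligible. Let $\chi_j(x)=\E[h_j(u_j)e^{ix\zeta_j}]$. Applying \eqref{covid} to $\zeta_j$ and $h_j(u_j)e^{ix\zeta_j}$, we get
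\[
|\chi_j'(x)+xv_j\chi_j(x)|\le(1+|x|)\varepsilon_j,\qquad\text{where }\lim d^{-1}\sum_j\varepsilon_j=0 .
\]
Integrating, $|\chi_j(x)-e^{-v_jx^2/2}\chi_j(0)|\le|x|(1+|x|)\varepsilon_j$. The $v_j$ are bounded, so L\'evy's continuity theorem gives (a).

\emph{The original problem.} By \eqref{Dlocal}, $\Theta^\delta\to\Theta$ and $\bar Q_0^\delta\to\bar Q_0$ in $\|\cdot\|_2$, with bounded operator norms. Since $s$ and $\zeta$ are centered with bounded covariance, $\|As\|_2+\|A\zeta\|_2\le C\|A\|_2$ for non-random $A$. Hence $\zeta^\delta\to\zeta$ and $w^\delta\to w$ in $\|\cdot\|_2$. Statement (a), the identity $\cov(w,g)=0$, and the relations $\lim d^{-1}\E w^TAw=0$ for $A\in\cA^\circ$ all pass to this limit. As $\|\cov(w)\|\le C$, we obtain \eqref{covw}.

\emph{The variance.} Multiply $s+\Sigma(\hat b-\beta)=\sigma\Sigma^{1/2}g$ by $\bar G$, and use \eqref{Gid} and $\bar W=\bar\Gamma\bar Q_0$. This gives $\zeta=\sigma\bar G\Sigma^{1/2}g+\bar\Gamma w$, up to a vector with $\|\cdot\|_2$ equal to zero. By \eqref{covw},
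\begin{equation}\label{covzeta}
\cov(\zeta)=\sigma^2\bar G\Sigma\bar G^T+\bar\Gamma\cov(w)\bar\Gamma .
\end{equation}
By \eqref{ladder}, $\E(G\Sigma G^T)=\bar G\Sigma\bar G^T+\bar\Gamma V_1\bar\Gamma$, where $V_1=\E(\Delta G\Sigma G^T\Delta)$. Lemma~\ref{lem:rules}(c) shows that both $V_1$ and $\Loc(G\Sigma G^T)$ lie in $\cB$. Therefore
\[
\Loc\cov(\zeta)=\sigma^2\Loc(G\Sigma G^T)+\Loc\big(\bar\Gamma\{\cov(w)-\sigma^2V_1\}\bar\Gamma\big)=\Loc(\sigma^2G\Sigma G^T+\Gamma V\Gamma)
\]
for some symmetric $V\in\cB$, by Lemma~\ref{lem:theta}. Lemma~\ref{lem:rules}(d) lets us drop $\Loc$ on the diagonal, which proves the first part of (b). For the second, $(\bar G\Sigma\bar G^T)_{jj}\ge(\bar G\Sigma)_{jj}^2=(1+\bar W_{jj})^2$ by the Cauchy--Schwarz inequality. Since $W$ is diffuse, the claim follows from \eqref{covzeta}.
\end{proof}

\begin{lemma}\label{lem:est}
Let $\theta\to0$, then $\eta\to0$, then $m\to\infty$, taking upper limits at each stage. Then $\|\hat a-a\|_2\to0$ and $\|\hat v-v\|_2\to0$.
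\end{lemma}

\begin{proof}
\emph{Step 1.} The matrix $[Q]_\theta-[Q_0]_\theta$ has at most $C\theta^{-2}$ non-zero entries in each row, each bounded in magnitude by the corresponding entry of $Q-Q_0$. Since $Q-Q_0$ is diffuse, $[Q]_\theta=[Q_0]_\theta$ in $\cM$. For $L\in\cL$ we have $\|[L]_\theta-L\|_2\to0$ as $\theta\to0$. This is clear for elementary $L$, and extends because soft-thresholding is 1-Lipschitz. Clipping eigenvalues is the Frobenius projection onto $\{cI\preceq A\preceq KI\}$, which contains $Q_0$. Thus $\hat Q_0\to Q_0$. Consequently $\hat\Theta,\hat\Gamma,\hat G$ converge to $\Theta,\Gamma,G$ in $\|\cdot\|_2$, with operator norms at most $C$.

\emph{Step 2.} Write $\hat a-a=Bs+([\Theta]_\eta-\Theta)s$, where $B=[\hat\Theta]_\eta-[\Theta]_\eta$. The matrix $B$ has bounded entries, with at most $p=C\eta^{-2}$ non-zero in each row and column. So
\begin{equation}\label{sparsebound}
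|Bs|^2\le p\sum_{j,k}B_{jk}^2s_k^2\le Cp^{3/2}\Big(\sum_{j,k}B_{jk}^2\Big)^{1/2}\Big(\sum_ks_k^4\Big)^{1/2}.
\end{equation}
Since $\|B\|_2\le\|\hat\Theta-\Theta\|_2$, we get $\|Bs\|_2\to0$ as $\theta\to0$. The matrix $[\Theta]_\eta-\Theta$ is non-random, so the second term has norm at most $C\|[\Theta]_\eta-\Theta\|_2$. This tends to zero with $\eta$.

\emph{Step 3.} By Lemma~\ref{lem:normal}(b), there are non-random symmetric matrices $V^*$, with absolute row sums at most $m$, such that
\[
\delta_m=\|v-\diag(\sigma^2G\Sigma G^T+\Gamma V^*\Gamma)\|_2\to0\quad\text{as }m\to\infty .
\]
Let $v^*$ be the element of \eqref{class} given by $V^*$, and let $\hat V$ be a matrix giving $\hat v$. Then $e=\hat v-v^*=\diag\{\hat\Gamma(\hat V-V^*)\hat\Gamma\}$ has entries bounded by $Cm$. Put $N=a^2-\hat\mu-v$. The projection inequality gives
\begin{equation}\label{proj}
|e|^2\le(U-v^*)^Te=(\hat a^2-a^2)^Te+N^Te+(v-v^*)^Te .
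\end{equation}
Apply $\lim d^{-1}\E$, and fix $m$. The first term on the right tends to zero by Step 2. The third is at most $(\delta_m+o(1))\|e\|_2$ by Step 1.

For the second term, $\E\hat\mu_j=\E\beta_j^2$, so $\E N_j=2\E(\beta_j\zeta_j)$. Lemma~\ref{lem:normal}(a) and the moment bounds give $\|\E N\|_2=0$. Now truncate the squares in $a^2$ and $z^2$. By ({\bf A5}), this approximates $N$ in $\|\cdot\|_2$ by a Lipschitz function of $z$. Center this function, clip its coordinates, replace $z$ by $z^\delta$, and center again. Each operation can be made to cost arbitrarily little in $\|\cdot\|_2$, by the exponential tails. So $N$ is a limit of the diagonals of diagonal matrices $N'\in\cL^\circ$.

For such an $N'$ and any $L\in\cL$, we have $\langle\Gamma N'\Gamma,L\rangle=\langle N'\Gamma,\Gamma L\rangle=0$, because $N'\Gamma\in\cK$ and $\Gamma L\in\cH$. Hence $\Gamma N'\Gamma$ is diffuse. The bound on row sums gives
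\[
\lim d^{-1}\E\big|\operatorname{tr}\{\hat\Gamma N'\hat\Gamma(\hat V-V^*)\}\big|\le2m\,\nu(\hat\Gamma N'\hat\Gamma)\le Cm\|N'\|\,\|\hat\Gamma-\Gamma\|_2 .
\]
So the second term in \eqref{proj} tends to zero with $\theta$. It follows that $\|e\|_2\le\delta_m+o(1)$, and $\|\hat v-v\|_2\le2\delta_m+o(1)$.
\end{proof}

We are now ready to prove the two results of Section~\ref{sec:theory}.

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Put $\tau_j^2=\max(v_j,\sigma^2)$, and let $C_0-1$ be the constant that bounds the $\tau_j$. By Lemma~\ref{lem:normal}(b), part (a) of that lemma holds with $\tau_j$ in place of $\sqrt{v_j}$. For bounded Lipschitz $h_j$ and $k$, consider
\[
\frac1d\sum_jh_j(u_j)\{k(\zeta_j/\tau_j)-\E k(\xi)\}.
\]
Its mean tends to zero. So does its variance: with $\zeta^\delta$ in place of $\zeta$, it is an $O(d^{-1/2})$-Lipschitz function of $\omega$, and we may then let $\delta\to0$.

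Since $f_j$ is monotone, $\beta_j\in I_j$ holds exactly when $u_j$ lies in an interval. We can therefore approximate both indicators in $\err(a,\tau)$ by Lipschitz functions. Monotonicity in $x$ handles the supremum. Thus $\lim\E\,\err(a,\tau)=0$. Lemma~\ref{lem:est} gives \eqref{iterated} along the ultrafilter. Only countably many limits appear in the proposition, so all of them are attained along a single subsequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Index the tuning constants by $i=(m,1/\eta,1/\theta)\in\mathbb N^3$, and let $o^i=(\hat a,\hat\tau)$ be the corresponding output. The rule will be based on the observable array
\[
R=\big(\min\{1,\,d^{-1/2}|o^i-o^{i'}|\}\big)_{i,i'} ,
\]
which takes values in a compact metrizable product space.

First we show that each entry of $R$ concentrates around its mean, uniformly over problems. By Lemma~\ref{lem:basic}, there are bounded Lipschitz functions $h_k$, not depending on the problem, with $\E|\phi'(s)-h_k(s)|^2\le4^{-k}d$. The event
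\[
\mathcal E=\Big\{\sum_j(z_j^4+s_j^4)+\sum_{k\ge1}2^k|\phi'(s)-h_k(s)|^2\le td\Big\}
\]
has probability at least $1-C/t$. Fix $i$ and $t$, and move $z$ by a bounded distance within $\mathcal E$. Then $D$ changes by $o(\sqrt d)$ in Frobenius norm, and so do $\hat\Theta$, $\hat\Gamma$ and $\hat G$. By \eqref{sparsebound}, $\hat a$ changes by $o(\sqrt d)$. The vector $U$ has length $O(\sqrt d)$ and changes by $o(d)$ in $\ell_1$. Each element $\tilde v$ of \eqref{class} has bounded entries and changes by $o(\sqrt d)$. So the objective $|\tilde v|^2-2U^T\tilde v$ changes by $o(d)$, uniformly in $V$. By strong convexity in $\tilde v$, the output $o^i$ changes by $o(\sqrt d)$. Lemma~\ref{lem:basic}(c), applied to a distance function, shows that two sets of values of $z$ with probabilities bounded below are a bounded distance apart. Applying this to a sublevel set and a superlevel set of an entry of $R$, each intersected with $\mathcal E$, proves concentration.

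Let $\mathcal R$ be the compact set of limits of $\E R$ along sequences of problems with $d\to\infty$. For $r\in\mathcal R$, let $\gamma_i(r)$ be the iterated upper limit of $r_{ii'}$ over $i'$, in the order of \eqref{iterated}. Take any sequence with $\E R\to r$, and pass to the subsequence of Proposition~\ref{prop:limit}. The triangle inequality gives
\[
\inf_i\gamma_i(r)=0,\qquad \limsup_{d\to\infty}\E\min\{1,\,d^{-1/2}|o^i-(a,\tau)|\}\le\gamma_i(r).
\]
Now $\hat\tau_j,\tau_j\ge\sigma$, the $\zeta_j$ have bounded second moments, $\Phi$ is Lipschitz, and $\E\,\err(a,\tau)\to0$. So $\limsup\E\,\err(o^i)$ is bounded by a function of $\gamma_i(r)$ alone, which tends to zero with $\gamma_i(r)$.

Fix $\delta>0$. For each $r\in\mathcal R$, choose $i(r)$ so that this bound is less than $\delta$. There is a neighborhood $O_r$ of $r$, defined by finitely many entries, such that $\E\,\err(o^{i(r)})<\delta$ whenever $\E R\in O_r$ and $d$ is large enough. Otherwise we could construct a sequence with $\E R\to r$ that violates the bound. Cover $\mathcal R$ by $O_{r_1},\dots,O_{r_L}$. Choose continuous functions $\pi_l\ge0$ of finitely many entries, supported in $O_{r_l}$, whose sum is at most one and equals one on a neighborhood of $\mathcal R$.

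The rule selects $i(r_l)$ with probability $\pi_l(R)$, and makes an arbitrary choice with the remaining probability. For large $d$, the array $\E R$ lies in that neighborhood of $\mathcal R$ for every problem, by compactness. Since $R$ concentrates and $\err\le2$, the expected error of the rule is
\[
\sum_{l=1}^L\pi_l(\E R)\,\E\,\err(o^{i(r_l)})+o(1)\le\delta+o(1),
\]
uniformly over problems. Letting $\delta$ decrease to zero slowly enough with $d$ completes the proof.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Au, B., C\'ebron, G., Dahlqvist, A., Gabriel, F. and Male, C. (2021). Freeness over the diagonal for large random matrices. \emph{Ann. Probab.} 49. arXiv:1805.07045.

Bellec, P. C. and Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. \emph{Ann. Statist.} 51.

Biane, P. (1998). Processes with free increments. \emph{Math. Z.} 227.

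Brown, N. P. and Ozawa, N. (2008). \emph{C*-Algebras and Finite-Dimensional Approximations}. American Mathematical Society.

Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.} 51.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143.

Dudeja, R., Sen, S. and Lu, Y. M. (2022). Spectral universality of regularized linear regression with nearly deterministic sensing matrices. arXiv:2208.02753.

Gorini, N., Jones, C., Kunisky, D. and Pesenti, L. (2026). Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.

Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.

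Li, Y. and Sur, P. (2023). Spectrum-aware debiasing: a modern inference framework with applications to principal components regression. arXiv:2309.07810.

Opper, M. and Winther, O. (2001). Adaptive and self-averaging Thouless--Anderson--Palmer mean-field theory for probabilistic modeling. \emph{Phys. Rev. E} 64.

Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. \emph{J. Amer. Statist. Assoc.} 65.

Tulino, A. M., Caire, G., Shamai, S. and Verd\'u, S. (2010). Capacity of channels with frequency-selective and time-selective fading. \emph{IEEE Trans. Inform. Theory} 56.

van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42.

Voiculescu, D. (2000). The coalgebra of the free difference quotient and free probability. \emph{Int. Math. Res. Not.} 2000.

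Voorman, A., Shojaie, A. and Witten, D. (2014). Inference in high dimensions with the penalized score test. arXiv:1401.2678.

Wang, T., Zhong, X. and Fan, Z. (2022). Universality of approximate message passing algorithms and tensor networks. arXiv:2206.13037.

Xiong, W., Chen, Y., Long, M. and Li, Q. (2026). Principled inference in dense high-dimensional linear models via local conditional sparsity. arXiv:2604.11550.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.

Zhao, S., Witten, D. and Shojaie, A. (2021). In defense of the indefensible: a very na\"ive approach to high-dimensional inference. \emph{Statist. Sci.} 36.

Zhu, Y. and Bradic, J. (2018). Significance testing in non-sparse high-dimensional linear models. \emph{Electron. J. Stat.} 12.
\par
\endgroup

\end{document}
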